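# The empirical covariance is a covariance: a short derivation of its law for Gaussian isotropic fields on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leonenko, Taqqu and Terdik found the joint characteristic function of the empirical covariance of a centred Gaussian isotropic field observed once on the whole sphere. We give a short, self-contained proof of their theorem. The empirical covariance of a sample path is the true covariance of that path after a uniform random rotation. Hence a single formula for isotropic covariances, proved here by a few lines of symmetry, gives both the expansion of the estimator and the law of its terms. We also prove directly their normal approximation for the high-frequency part of the error, when its variance is positive. This requires a correction: the third cumulant in their bound is replaced by its counterpart with absolute values.

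**MSC 2020 subject classifications:** Primary 60G60, 62M30; secondary 60F05.

**Keywords and phrases:** Isotropic random field, empirical covariance, random rotation, Rosenblatt-type distribution, cosmic variance.

**Contents**

1. Introduction
2. Preliminaries
3. Empirical covariances
4. Distribution of the error
5. Removing the low frequencies
6. Conclusion

## 1. Introduction

This paper concerns a centred Gaussian isotropic field $T$ on the unit sphere $\mathbb S_2$, of which one realization is observed everywhere. The natural estimator $\widehat{\mathcal C}(\cos\gamma)$ of its covariance averages $T(x)T(y)$ over all pairs of points at angular distance $\gamma$. The main theorem of Leonenko, Taqqu and Terdik [4, Theorem 3.2, which incorporates Theorem 3.1] expands this estimator in Legendre polynomials and gives its joint characteristic function at any finite set of angles. Our aim is to prove that theorem with as little machinery as possible.

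The proof in [4] starts from the spectral representation of $T$. It evaluates the estimator with Wigner matrices, and then computes and sums the cumulants of all orders. A shorter proof can be assembled from known pieces, in three steps.

1. The law of the harmonic coefficients is obtained from Schoenberg's theorem or from representation theory; see [5] and the recent account [1].
2. The estimator is evaluated by a second calculation. This uses either the mean-value (Funk–Hecke) formula for averages over circles, or Legendre inversion and the addition theorem as in [2, Section 2.1].
3. One multiplies chi-square characteristic functions. Exact distributions of spectral estimates on the sphere go back to Roy [9].

We keep the third step and remove the second calculation. A randomly rotated sample path is itself an isotropic field, and its covariance is the estimator. The second step is therefore a special case of the covariance formula behind the first. We prove that formula in Lemma 2.1 from one elementary fact: a spherical harmonic with an axis of symmetry is a multiple of a Legendre polynomial. None of the theorems named in steps 1 and 2 is used, and neither are Wigner matrices or cumulants.

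Several ingredients have precedents. Rotating a fixed function at random is a familiar way to produce an isotropic field, and empirical correlations are written as averages over $SO(3)$ in [8]. The expansion of the estimator is known to hold for deterministic functions [2]. In time series, the sample autocovariance can be shown to be nonnegative definite by recognizing it as the autocovariance of an auxiliary process; see [7]. Arguments with zonal harmonics are classical [11, Chapter IV], and the mean-square convergence in Lemma 2.1 is known [5, 6]. Our contribution is the reduction of the whole theorem to that one lemma.

Section 2 contains the notation and the lemma, and Section 3 proves the main theorem. The next two sections are not needed for it. Section 4 describes the law of the error. Section 5 gives a direct proof of a corrected form of [4, Theorem 5.1], the other result highlighted in that paper. Section 6 concludes.

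## 2. Preliminaries

Let $\Omega(dx)$ be surface measure on $\mathbb S_2$, of total mass $4\pi$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\mathbb S_2,\Omega)$. The orthonormal spherical harmonics $Y_\ell^m$, $|m|\le\ell$, are functions of the colatitude $\vartheta$ multiplied by $e^{im\psi}$, where $\psi$ is the longitude. They satisfy $Y_\ell^{-m}=(-1)^m\overline{Y_\ell^m}$, and $Y_\ell^0$ is a multiple of $P_\ell(\cos\vartheta)$. The Legendre polynomials satisfy $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$.

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$. We take as known only the basic properties of these spaces [11, Chapter IV]: each has dimension $2\ell+1$ and is preserved by rotations, and $L^2$ is their orthogonal sum. Denoting by $u_\ell$ the projection of $u$ on $H_\ell$, we thus have
$$
(u\circ g)_\ell=u_\ell\circ g,\qquad g\in SO(3). \tag{2.1}
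$$

If $v\in H_\ell$ is invariant under the rotations that fix a point $x$, then
$$
v(y)=v(x)\,P_\ell(x\cdot y). \tag{2.2}
$$
Indeed, after a rotation we may assume that $x$ is the north pole $N$. Then $v$ does not depend on $\psi$, so it is a multiple of $Y_\ell^0$, and evaluation at $N$ gives the multiple.

Random fields are real and jointly measurable, so that they can be integrated. A field $Z$ is *isotropic* if $\mathbb EZ(x)^2<\infty$ and
$$
\mathbb E\,Z(gx)Z(gy)=\mathbb E\,Z(x)Z(y)\qquad\text{for all } x,y\in\mathbb S_2,\ g\in SO(3).
$$
It need not be centred, Gaussian or continuous; we call $\mathbb EZ(x)Z(y)$ its covariance in all cases. Since $\mathbb E\|Z\|^2=4\pi\,\mathbb EZ(N)^2<\infty$, the projections $Z_\ell$ are defined almost surely.

**Lemma 2.1.** *If $Z$ is isotropic, then for all $x,y\in\mathbb S_2$ and $\ell,k\ge0$,*
$$
\mathbb E\,Z_\ell(x)Z_k(y)=\delta_{\ell k}\,\frac{\mathbb E\|Z_\ell\|^2}{4\pi}\,P_\ell(x\cdot y), \tag{2.3}
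$$
$$
\mathbb E\,Z(x)Z(y)=\frac1{4\pi}\sum_{\ell=0}^\infty \mathbb E\|Z_\ell\|^2\,P_\ell(x\cdot y). \tag{2.4}
$$

*Proof.* Let $V,W$ be finite linear combinations of $Z,Z_0,Z_1,\dots$, and put $K(x,y)=\mathbb EV(x)W(y)$. By Fubini's theorem, $K$ is determined by the covariance of $Z$, which is also that of $Z\circ g$. So (2.1) gives $K(gx,gy)=K(x,y)$. In particular $K(x,x)$ is constant, and integrating it over the sphere gives
$$
K(x,x)=\frac1{4\pi}\,\mathbb E\langle V,W\rangle. \tag{2.5}
$$

Take $V=Z_\ell$ and $W=Z_k$. Then $K(x,\cdot)$ lies in $H_k$ and is invariant under the rotations fixing $x$. By (2.2), $K(x,y)=K(x,x)P_k(x\cdot y)$. With (2.5), this is (2.3).

Now take $V=W=Z-\sum_{\ell\le L}Z_\ell$. The right side of (2.5) tends to zero as $L\to\infty$, so $Z(x)=\sum_\ell Z_\ell(x)$ in mean square at every $x$. Summing (2.3) gives (2.4). $\square$

**Assumption.** In the rest of the paper, $T$ is a centred Gaussian isotropic field.

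Put $f_\ell=\mathbb E\|T_\ell\|^2/(2\ell+1)$. By (2.4), the covariance of $T$ at angular distance $\gamma$ is
$$
\mathcal C(\cos\gamma)=\sum_{\ell=0}^\infty\frac{2\ell+1}{4\pi}f_\ell P_\ell(\cos\gamma),\qquad \sum_{\ell=0}^\infty(2\ell+1)f_\ell<\infty. \tag{2.6}
$$
Thus $(f_\ell)$ is the usual angular spectrum. The harmonic coefficients of $T$ are $a_{\ell m}=\int T\,\overline{Y_\ell^m}\,d\Omega$.

## 3. Empirical covariances

Let $\gamma\in[0,\pi]$, and let $y_\gamma(x,\psi)$, $0\le\psi<2\pi$, run uniformly around the circle of points at angular distance $\gamma$ from $x$. For a function $u$ on the sphere, define
$$
\widehat{\mathcal C}_u(\cos\gamma)=\int_{\mathbb S_2}\int_0^{2\pi}u(x)\,u(y_\gamma(x,\psi))\,\frac{d\psi}{2\pi}\,\frac{\Omega(dx)}{4\pi}. \tag{3.1}
$$
The estimator of [4] is $\widehat{\mathcal C}=\widehat{\mathcal C}_T$.

**Theorem 3.1.** *Let $u$ be a real square-integrable Borel function on $\mathbb S_2$. For every $\gamma\in[0,\pi]$, the integral (3.1) converges absolutely and*
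$$
\widehat{\mathcal C}_u(\cos\gamma)=\frac1{4\pi}\sum_{\ell=0}^\infty\|u_\ell\|^2P_\ell(\cos\gamma). \tag{3.2}
$$

*Proof.* Let $g$ be a random rotation with the uniform (Haar) distribution, and set
$$
Z(x)=u(gx).
$$
Each point $gx$ is uniform on the sphere, so $\mathbb EZ(x)^2=\|u\|^2/4\pi$. For a fixed rotation $h$, the product $gh$ has the same law as $g$, so $Z$ is isotropic.

The point $gN$ is uniform, and as $\psi$ varies, $g\,y_\gamma(N,\psi)$ runs uniformly around the circle centred at $gN$. Hence
$$
\widehat{\mathcal C}_u(\cos\gamma)=\int_0^{2\pi}\mathbb E\,Z(N)Z(y_\gamma(N,\psi))\,\frac{d\psi}{2\pi}.
$$
The same identity for $|u|$, with the Cauchy–Schwarz inequality, gives absolute convergence. Finally, $\|Z_\ell\|=\|u_\ell\|$ by (2.1). So (2.4) says that the integrand equals the right side of (3.2) for every $\psi$. $\square$

We can now prove the main theorem of [4].

**Theorem 3.2.** *Let $T$ be a centred Gaussian isotropic field. Almost surely, for all $\gamma\in[0,\pi]$,*
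$$
\widehat{\mathcal C}(\cos\gamma)=\frac1{4\pi}\sum_{\ell=0}^\infty\Big(|a_{\ell0}|^2+2\sum_{m=1}^\ell|a_{\ell m}|^2\Big)P_\ell(\cos\gamma), \tag{3.3}
$$
*and the series converges uniformly in $\gamma$. The $a_{\ell m}$, $0\le m\le\ell$, are independent centred normal variables with $\mathbb E|a_{\ell m}|^2=f_\ell$. They are real for $m=0$ and circular complex for $m\ge1$. For all $\gamma_1,\dots,\gamma_n\in[0,\pi]$ and $z_1,\dots,z_n\in\mathbb R$,*
$$
\mathbb E\exp\Big(i\sum_{j=1}^n z_j\widehat{\mathcal C}(\cos\gamma_j)\Big)
=\prod_{\ell=0}^\infty\Big(1-\frac{if_\ell}{2\pi}\sum_{j=1}^n z_jP_\ell(\cos\gamma_j)\Big)^{-(\ell+1/2)}, \tag{3.4}
$$
*where the powers are principal. The case $n=1$ is the marginal characteristic function.*

*Proof.* The functions $Y_\ell^0$, $\sqrt2\operatorname{Re}Y_\ell^m$ and $-\sqrt2\operatorname{Im}Y_\ell^m$, $1\le m\le\ell$, form an orthonormal basis of $H_\ell$. The coordinates of $T_\ell$ in this basis are
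$$
a_{\ell0},\quad \sqrt2\operatorname{Re}a_{\ell m},\quad \sqrt2\operatorname{Im}a_{\ell m}. \tag{3.5}
$$
So (3.3) is Theorem 3.1 for the sample path. Convergence is uniform because $|P_\ell|\le1$ and $\|T\|<\infty$.

The fields $T_\ell$ are linear integrals of $T$, so they are centred and jointly Gaussian. By (2.3) they are independent. Let $G$ be a standard Gaussian vector in the Euclidean space $H_\ell$. Rotations act orthogonally on $H_\ell$, so $G$ is isotropic. Moreover, $\sqrt{f_\ell}\,G$ and $T_\ell$ have the same expected squared norm. By (2.3) they have the same covariance, and hence the same law. Thus the variables (3.5) are independent $N(0,f_\ell)$, which gives the stated law of the $a_{\ell m}$.

It follows that
$$
\big(\|T_\ell\|^2\big)_{\ell\ge0}\overset d=\big(2f_\ell\,\Gamma_\ell\big)_{\ell\ge0}, \tag{3.6}
$$
where the $\Gamma_\ell$ are independent and $2\Gamma_\ell$ is $\chi^2_{2\ell+1}$. By (3.2), $\sum_jz_j\widehat{\mathcal C}(\cos\gamma_j)$ has the law of the almost surely convergent series $\sum_\ell c_\ell\Gamma_\ell$, where
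$$
c_\ell=\frac{f_\ell}{2\pi}\sum_{j=1}^nz_jP_\ell(\cos\gamma_j).
$$
Since $\mathbb Ee^{ic\Gamma_\ell}=(1-ic)^{-(\ell+1/2)}$ for real $c$, independence and bounded convergence give (3.4). $\square$

**Remark 3.1.** The law of the coefficients is often taken as part of the model, as in [4]. Here it has been derived, so the argument above is complete starting from the definition of a Gaussian isotropic field.

## 4. Distribution of the error

Fix $\gamma\in[0,\pi]$ and write
$$
R=\widehat{\mathcal C}(\cos\gamma)-\mathcal C(\cos\gamma),\qquad r_\ell=\ell+\tfrac12,\qquad \theta_\ell=\frac{f_\ell P_\ell(\cos\gamma)}{2\pi}.
$$
Then $\Gamma_\ell$ is a gamma variable with shape $r_\ell$ and scale $1$, and $\sum_\ell r_\ell|\theta_\ell|<\infty$ by (2.6).

**Corollary 4.1.** *The error has the Rosenblatt-type representation*
$$
R\overset d=\sum_{\ell=0}^\infty\theta_\ell(\Gamma_\ell-r_\ell). \tag{4.1}
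$$
*In particular the estimator is unbiased. Moreover,*
$$
\mathbb Ee^{izR}=\exp\int_{\mathbb R}(e^{izx}-1-izx)\,\nu(x)\,dx,\qquad
\nu(x)=\frac1{|x|}\sum_{\ell:\;x\theta_\ell>0}r_\ell\,e^{-x/\theta_\ell}.
$$

*Proof.* Formula (4.1) follows from (2.6), (3.2) and (3.6). For real $c$,
$$
-\log(1-ic)-ic=\int_0^\infty(e^{ics}-1-ics)\,e^{-s}\,\frac{ds}{s},
$$
since both sides vanish at $c=0$ and have the same derivative. For each $\ell$ with $\theta_\ell\neq0$, put $c=z\theta_\ell$ and $x=\theta_\ell s$, multiply by $r_\ell$, and sum over $\ell$. Fubini's theorem applies because $\int|x|\nu(x)\,dx=\sum_\ell r_\ell|\theta_\ell|<\infty$. $\square$

**Remark 4.1.** This corresponds to [4, Theorem 4.1]. The Lévy density printed there needs two changes: the scale should be $\theta_\ell$, and negative $\theta_\ell$ contribute to the negative half-line. The law of $R$ is selfdecomposable because $|x|\nu(x)$ is nonincreasing in $|x|$ on each half-line [10, Corollary 15.11].

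## 5. Removing the low frequencies

To reduce the cosmic variance, [4] replaces $T$ by $T-\sum_{\ell<M}T_\ell$. By (4.1), the error $R_M$ in estimating the covariance of this field has the law of $\sum_{\ell\ge M}\theta_\ell(\Gamma_\ell-r_\ell)$. Put
$$
\sigma_M^2=\operatorname{Var}R_M=\sum_{\ell\ge M}r_\ell\theta_\ell^2,\qquad
\beta_M=\frac2{\sigma_M^3}\sum_{\ell\ge M}r_\ell|\theta_\ell|^3 .
$$

Theorem 5.1 of [4] bounds the distance of $R_M/\sigma_M$ from normality by $0.7056\,\kappa_{3,M}$, where $\kappa_{3,M}$ is $\beta_M$ without the absolute values. The two quantities agree when $\theta_\ell\ge0$ for all $\ell\ge M$. In general the signed bound is false. For instance, if $\gamma=\pi$, the spectrum is carried by odd $\ell$, and $\sigma_M>0$, then $\kappa_{3,M}<0$.

The argument in [4] rests on [13], which treats positive weights using the Berry–Esseen theorem. We instead use a differential equation for the characteristic function, in the manner of Tikhomirov [12]. We do not aim at the best constant; smaller ones are known for compound Poisson laws [3].

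**Theorem 5.1.** *Let $M\ge0$ and suppose that $\sigma_M>0$. With $\Phi$ the standard normal distribution function,*
$$
\Delta_M:=\sup_x\big|\mathbb P(R_M/\sigma_M\le x)-\Phi(x)\big|\le0.701\,\beta_M,\qquad \beta_M\le\frac{2}{\sqrt{M+1/2}}.
$$
*For $M\ge1$ the constant $0.701$ can be replaced by $0.512$. In particular, if $\sigma_M>0$ for all $M$, then $R_M/\sigma_M$ is asymptotically standard normal as $M\to\infty$.*

*Proof.* All sums and products are over $\ell\ge M$ with $\theta_\ell\ne0$. Put $b_\ell=\theta_\ell/\sigma_M$ and $w_\ell=r_\ell b_\ell^2$. Then
$$
\sum w_\ell=1,\qquad \sum w_\ell|b_\ell|=\beta_M/2,\qquad b_\ell^2\le1/r_\ell,
$$
which gives the bound on $\beta_M$.

The characteristic function of $R_M/\sigma_M$ is $\varphi(s)=\prod e^{-ir_\ell b_\ell s}(1-ib_\ell s)^{-r_\ell}$. Its logarithmic derivative is the locally uniformly convergent series $-s\sum w_\ell/(1-ib_\ell s)$. Hence
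$$
|\varphi'(s)+s\varphi(s)|\le s^2|\varphi(s)|A(s),\qquad A(s)=\sum\frac{w_\ell|b_\ell|}{\sqrt{1+b_\ell^2s^2}}.
$$
Also,
$$
\varphi(t)-e^{-t^2/2}=e^{-t^2/2}\int_0^te^{s^2/2}\big(\varphi'(s)+s\varphi(s)\big)\,ds.
$$
The Fourier inversion formula for distribution functions gives $\Delta_M\le\pi^{-1}\int_0^\infty|\varphi(t)-e^{-t^2/2}|\,dt/t$. Exchange the two integrals and use $\int_s^\infty e^{-t^2/2}\,dt/t\le s^{-2}e^{-s^2/2}$ to obtain
$$
\Delta_M\le\frac1\pi\int_0^\infty|\varphi(s)|A(s)\,ds. \tag{5.1}
$$
Since $v\mapsto v^{-1}\log(1+vs^2)$ is nonincreasing, whenever all $b_\ell^2\le1/\rho$ we have
$$
|\varphi(s)|=\exp\Big(-\frac12\sum w_\ell\frac{\log(1+b_\ell^2s^2)}{b_\ell^2}\Big)\le(1+s^2/\rho)^{-\rho/2}. \tag{5.2}
$$

Suppose first that all $b_\ell^2\le2/3$, which always holds if $M\ge1$. Use $A\le\beta_M/2$ and $\rho=3/2$ in (5.1) and (5.2). With $B$ the beta function, this gives
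$$
\Delta_M\le\frac{\sqrt{3/2}}{4\pi}\,B\big(\tfrac12,\tfrac14\big)\,\beta_M<0.512\,\beta_M .
$$

Otherwise $M=0$, and $b_0^2=1/\rho$ is the largest of the $b_\ell^2$, with $\rho<3/2$. Then $A(s)\le(\rho+s^2)^{-1/2}$ and $\beta_0\ge|b_0|^3=\rho^{-3/2}$. The substitution $y=(1+s^2/\rho)^{-\rho/2}$ gives
$$
\Delta_0\le\frac1{\pi\rho}\int_0^1\frac{dy}{\sqrt{1-y^{2/\rho}}}
\le\beta_0\,\frac{\sqrt\rho}{\pi}\int_0^1\frac{dy}{\sqrt{1-y^{2/\rho}}}.
$$
The coefficient of $\beta_0$ increases with $\rho$. At $\rho=3/2$ it equals $\frac{3\sqrt{3/2}}{4\pi}B(\frac34,\frac12)<0.701$. $\square$

## 6. Conclusion

The exact law of the empirical covariance follows from Lemma 2.1 and the chi-square characteristic function. Applied to the field, the lemma gives the law of its harmonic components. Applied to a randomly rotated sample path, it gives the expansion of the estimator. As in the theorem of [4], these results assume that the field is observed on the whole sphere; they do not address masks or pixelization error.
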